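\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Un}{\mathrm{U}(n)}
\newcommand{\un}{\mathfrak{u}(n)}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Xg}{X_{goal}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{\itshape A Short Proof of $T$-Sampling Stabilization\\
for Controllable Driftless Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the gate generation method of Silveira, Pereira da Silva and
Rouchon for controllable driftless systems on $\Un$, in which a Lyapunov feedback
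with positive gains tracks a $T$-periodic loop produced by $M$ sine harmonics.
Their main theorem says that, if $M$ is large and $-1$ is not an eigenvalue of the
initial error, then the samples $X(jT)$ tend exponentially to the goal for almost
every choice of amplitudes. A short and self-contained proof is given here. Two
commutator identities replace Coron's existence theorem for reference controls,
and one estimate over a period replaces LaSalle's theorem and the compactness
arguments. The stochastic version then follows from the law of large numbers. The
proof shows in addition that $M\geq n^2-1$ is always enough, and that the amplitudes
which fail for some such initial error form a closed null set. An example shows
that those which fail for one fixed goal need not form a closed set.
\end{abstract}

\section{Introduction}

Consider the driftless quantum system
\begin{equation}\label{sys}
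 \dot X(t)=\sum_{k=1}^m u_k(t)S_kX(t),\qquad X(0)=X_0\in\Un,
\end{equation}
with real inputs $u_k$ and matrices $S_k$ in the Lie algebra $\un$ of
skew-Hermitian matrices. It is called \emph{controllable} when $S_1,\dots,S_m$
generate $\un$ as a Lie algebra. The problem below was posed in \cite{SPR14}.

\begin{definition} (\emph{$T$-sampling stabilization})
For a period $T>0$ and a gate $\Xg\in\Un$, design a feedback $u(X,t)$ under which
the samples $X(jT)$, $j\in\NN$, tend to $\Xg$.
\end{definition}

The main result of \cite{SPR14} is that, for a controllable system and outside an
explicit set of singular initial errors, a certain tracking law solves this problem
at an exponential rate. The reference inputs are sine polynomials of sufficiently
high degree $M$, and their amplitudes are either generic and fixed, or drawn afresh
in each period.

The original proof has several stages. A theorem of Coron \cite{Cor94}, belonging
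to the Return Method \cite{Cor92}, supplies a smooth loop with controllable
linearization, and its jet is matched by a sine polynomial. Convergence is deduced
from a periodic and from a stochastic invariance principle. Finally, each of the two
exponential rates is obtained by a compactness argument by contradiction. The method
was later extended to systems with drift and to iterative algorithms
\cite{SPR16,PSR21,PR24}, whose convergence theory is again based on the Return
Method (see \cite[Section 2.7]{PR24}).

In this work the whole proof is reduced to two facts about one number, the least
eigenvalue $\lambda(\ba)$ of the controllability Gramian of the loop with
amplitudes $\ba$.
\begin{itemize}
\item Each period multiplies the size of the error by at most $e^{-c\lambda(\ba)}$,
where $c>0$ is explicit and does not depend on $\ba$ (Lemma~\ref{lDecay}). This is
an application of the triangle and Cauchy--Schwarz inequalities.
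\item If the system is controllable and $M\geq n^2-1$, then $\lambda(\ba)>0$ for
almost all $\ba$ (Lemma~\ref{lGeneric}). This is linear algebra.
\end{itemize}
No result of \cite{SPR14} and no theorem of control theory is invoked. Beyond
calculus and linear algebra, one needs only that a nonzero polynomial is nonzero
almost everywhere and, for the stochastic law, the strong law of large numbers.

Several ideas used here are due to others. The control laws, the Lyapunov function
with its dissipation identity, and the use of a determinant that is polynomial in the
amplitudes come from \cite{SPR14}. The Cayley transform appears there and in
\cite{PR24}. Lemma~\ref{lDecay} is a nonlinear adaptation of the classical estimate
for persistently excited gradient flows \cite{SM76,And77}; see \cite{CMP20} for a
recent account. That generic controls have controllable linearizations is known in
great generality from \cite{Son92,Cor94,Son95}. The device behind
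Lemma~\ref{lGeneric}, which is to treat the derivatives of the inputs as independent
variables and to commute the corresponding partial derivatives with $d/dt$, is
borrowed from the infinite-jet approach to accessibility \cite{FLMR97}.

The control laws are recalled in Sections~\ref{sDet} and~\ref{sSto}, and the theorems
are stated in Section~\ref{sMain}. Their proofs occupy Sections~\ref{sProofDet}
and~\ref{sProofSto}, and Section~\ref{sConc} contains final comments. The Appendix,
which the proofs do not use, settles a point in the wording of the original theorem.

\section{$T$-Sampling Stabilization on $\Un$}

The real vector space $\un$ has dimension $n^2$ and carries the inner product
$\langle A,B\rangle=-\Tr(AB)$. One writes $\|\cdot\|$ for the Frobenius norm,
$|\cdot|$ for the Euclidean norm of $\RR^m$, $\|\cdot\|_2$ for the norm of
$L^2([0,T],\RR^m)$, and $\iota$ for the imaginary unit. Let
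\[
 \cW=\{Y\in\Un \;|\; \det(Y+I)\neq0\}.
\]
A period $T>0$, gains $f_1,\dots,f_m>0$ and an integer $M\geq1$ are fixed
throughout, and $\omega=2\pi/T$.

\subsection{Deterministic Control Laws}\label{sDet}

For $\ba=(a_{k,\ell})\in\RR^{mM}$, define the reference inputs and their
propagator $P$ by
\begin{equation}\label{ref}
 \overline u_k(t)=\sum_{\ell=1}^M a_{k,\ell}\sin(\ell\omega t),\qquad
 \dot P=\sum_{k=1}^m\overline u_kS_kP,\qquad P(0)=I.
\end{equation}
The functions $P(t)$ and $P(T-t)$ solve the same equation and agree at $T/2$. Hence
$P(T)=I$, and $\overline X=P\Xg$ is a $T$-periodic loop through $\Xg$. With
$\widetilde X=\overline X^\dag X$, the law of \cite{SPR14} is
\begin{equation}\label{law}
 u_k=\overline u_k+\widetilde u_k,\qquad
 \widetilde u_k=f_k\Tr\left(\widetilde X(\widetilde X-I)(\widetilde X+I)^{-3}\,
 \overline X^\dag S_k\overline X\right).
\end{equation}

It is convenient to write the closed loop as an equation on $\un$. Put
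$Y=\Xg\widetilde X\Xg^\dag=P^\dag X\Xg^\dag$. Then $Y(0)=X_0\Xg^\dag$, which is
assumed to lie in $\cW$, and $\dot Y=\Omega Y$ with
$\Omega=\sum_k\widetilde u_kP^\dag S_kP$. Set
\[
 C=(Y-I)(Y+I)^{-1},\qquad Z=Y(Y-I)(Y+I)^{-3}.
\]
The Cayley transform $Y\mapsto C$ is a diffeomorphism from $\cW$ onto $\un$. From
$I-C=2(Y+I)^{-1}$ and $I+C=2Y(Y+I)^{-1}$ one gets
\begin{equation}\label{cayley}
 Z=\tfrac14(C-C^3),\qquad \dot C=\tfrac12(I-C)\,\Omega\,(I+C).
\end{equation}
An eigenvalue $e^{\iota\theta}$ of $Y$ corresponds to the eigenvalues $\iota s$ of $C$
and $\iota(s+s^3)/4$ of $Z$, where $s=\tan(\theta/2)$. Therefore $C\mapsto Z$ maps
$\un$ onto itself, and
\begin{equation}\label{compare}
 \|C\|\leq4\|Z\|,\qquad \|X-\overline X\|=\|Y-I\|\leq2\|C\|.
\end{equation}

Define linear maps $\Phi(t)\colon\un\to\RR^m$ by
\[
 \Phi(t)N=\left(\sqrt{f_k}\,\langle N,P^\dag(t)S_kP(t)\rangle\right)_{k=1,\dots,m}.
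\]
Their operator norms are at most $\sigma=(\sum_kf_k\|S_k\|^2)^{1/2}$, whatever $\ba$
and $t$ are. Conjugation by $\Xg$ under the trace in \eqref{law} gives
$\widetilde u_k=-f_k\langle Z,P^\dag S_kP\rangle$, that is,
\begin{equation}\label{loop}
 \Omega=-\Phi^*y,\qquad\mbox{where } y=\Phi Z.
\end{equation}
By \eqref{cayley} and \eqref{loop},
\begin{equation}\label{diss}
 \frac{d}{dt}\|C\|^2=-\Tr\left((C-C^3)\Omega\right)
 =4\langle Z,\Omega\rangle=-4|y|^2 .
\end{equation}
Thus $\|C\|$ is nonincreasing. In particular, the closed-loop solution exists for
all $t\geq0$.

\subsection{Stochastic Control Laws}\label{sSto}

Fix $a_{max}>0$, and let $\ba_0,\ba_1,\dots$ be independent and uniformly
distributed on $[-a_{max}/2,a_{max}/2]^{mM}$. The stochastic law is
\eqref{ref}--\eqref{law} with $\ba=\ba_j$ on $[jT,(j+1)T)$. Since $P$ is back at $I$
after each period, formulas \eqref{cayley}--\eqref{diss} remain valid, and each
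period is a time translate of the first period of a deterministic closed loop.

\subsection{Main Results}\label{sMain}

The two theorems below give Theorems 1--3 and Corollary 1 of \cite{SPR14}
(numbered as in the arXiv version, and subject to Remark~\ref{rWording}), with an
explicit number of harmonics.

\begin{theorem}\label{tDet} (Deterministic Method)
Let \eqref{sys} be controllable, let the gains be positive, and let $M\geq n^2-1$.
There is a closed set $\cN\subset\RR^{mM}$ of Lebesgue measure zero, independent of
$X_0$ and $\Xg$, for which the law \eqref{law} behaves as follows.
\begin{itemize}
\item[(a)] If $\ba\notin\cN$ and $X_0\Xg^\dag\in\cW$, then there are $K,\gamma>0$ with
$\|X(t)-\overline X(t)\|\leq Ke^{-\gamma t}$ for all $t\geq0$. In particular,
$\widetilde X(t)\to I$ and $X(jT)\to\Xg$ exponentially.
\item[(b)] If $\ba\in\cN$ and $X_0=I$, then there is a goal
$\Xg\in\cW\setminus\{I\}$ for which $X(jT)=I$ for all $j$.
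\end{itemize}
\end{theorem}

\begin{theorem}\label{tSto} (Stochastic Method)
Under the assumptions of Theorem~\ref{tDet}, let $a_{max}>0$ and
$X_0\Xg^\dag\in\cW$. There are constants $K,\gamma>0$ and $q\in(0,1)$ such that the
stochastic law yields
\[
 \limsup_{j\to\infty}\frac1j\log\|X(jT)-\Xg\|\leq-\gamma\quad\mbox{almost surely},
\]
and $\mathbb E\big(\sup_{t\geq jT}\|X(t)-\overline X(t)\|^2\big)\leq Kq^j$ for all
$j\in\NN$.
\end{theorem}

\begin{remark}\label{rWording}
Theorem 1 of \cite{SPR14} takes $X_0=I$, calls $\ba$ admissible when the error
converges, and asserts that the non-admissible vectors form a closed null set. If
convergence is required for every goal in $\cW$, that set is exactly $\cN$. If it is
required for one fixed goal, that set is contained in the closed null set $\cN$. Such
an inclusion is also what the argument of \cite{SPR14} provides, and the Appendix
shows that the set itself can then fail to be closed for every $M$. Likewise, the
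word ``nonzero'' applied to the gains in the theorems of \cite{SPR14} must be read as
``positive'', as in Section 2.1 of that paper: if all gains are negative, $\|C\|$
never decreases.
\end{remark}

\subsection{Proof of the Deterministic Result}\label{sProofDet}

The least eigenvalue of the Gramian $\int_0^T\Phi^*\Phi\,dt$ is
\[
 \lambda(\ba)=\min\left\{\|\Phi(\cdot)N\|_2^2 \;|\; N\in\un,\ \|N\|=1\right\}
 \in[0,T\sigma^2].
\]
It depends continuously on $\ba$, so the set $\cN=\{\ba\;|\;\lambda(\ba)=0\}$ is
closed.

The first lemma does not need controllability. Its idea is that, when little is
dissipated, $Z$ hardly moves, so $y$ stays close to $\Phi(\cdot)Z(0)$.

\begin{lemma}\label{lDecay}
Let $\|C(0)\|\leq r$ and $c=\frac18\left[1+T\sigma^2(1+r^2)^2\right]^{-2}$. Then, for
every $\ba$,
\[
 \|C(T)\|\leq e^{-c\lambda(\ba)}\|C(0)\| .
\]
\end{lemma}

\begin{proof}
By \eqref{diss}, the operator norms of $C$ and of $I\pm C$ never exceed $r$ and
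$\sqrt{1+r^2}$, respectively. Hence \eqref{cayley} and \eqref{loop} give
\[
 \|\dot Z\|\leq\tfrac14(1+3r^2)\cdot\tfrac12(1+r^2)\,\sigma|y|\leq L|y|,
 \qquad L=\sigma(1+r^2)^2 .
\]
By the Cauchy--Schwarz inequality, $\|Z(t)-Z(0)\|\leq L\sqrt T\,\|y\|_2$ on $[0,T]$.
Taking $L^2$ norms in $\Phi(t)Z(0)=y(t)-\Phi(t)\big(Z(t)-Z(0)\big)$, one obtains
\[
 \sqrt{\lambda(\ba)}\,\|Z(0)\|\leq\|\Phi(\cdot)Z(0)\|_2\leq(1+T\sigma L)\,\|y\|_2 .
\]
As $\|Z(0)\|\geq\|C(0)\|/4$, integration of \eqref{diss} now yields
\[
 \|C(T)\|^2=\|C(0)\|^2-4\|y\|_2^2\leq\big(1-2c\lambda(\ba)\big)\|C(0)\|^2
 \leq e^{-2c\lambda(\ba)}\|C(0)\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lGeneric}
If \eqref{sys} is controllable and $M\geq n^2-1$, then $\cN$ lies in the zero set of
a nonzero polynomial, and so has measure zero.
\end{lemma}

\begin{proof}
Take variables $x_{k,i}$, $1\leq k\leq m$, $i\geq0$, standing for the derivatives
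$\overline u_k^{(i)}(t)$. Let $F$ be the field of real rational functions in these
variables, each involving finitely many of them. On the $n^2$-dimensional
$F$-space $F\otimes\un$ of $\un$-valued rational functions, consider the operators
\[
 \partial_{k,i}=\frac{\partial}{\partial x_{k,i}},\qquad
 D=\sum_{k,i}x_{k,i+1}\,\partial_{k,i}+\sum_kx_{k,0}\,[\,\cdot\,,S_k].
\]
Note that $D^iS_k$ is a polynomial in the variables $x_{\ell,h}$ with $h<i$. By the
chain rule and \eqref{ref},
\begin{equation}\label{chain}
 \frac{d^i}{dt^i}\left(P^\dag S_kP\right)=P^\dag\,(D^iS_k)\,P
 \qquad\mbox{at } x_{\ell,h}=\overline u_\ell^{(h)}(t),
\end{equation}
and the definition of $D$ gives at once
\begin{equation}\label{comm}
 \partial_{k,i+1}D-D\partial_{k,i+1}=\partial_{k,i},\qquad
 \partial_{k,0}D-D\partial_{k,0}=[\,\cdot\,,S_k].
\end{equation}

(i) \emph{The $D^iS_k$ with $i\leq n^2-1$ span $F\otimes\un$.}
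Let $\cE_j$ be the $F$-span of the $D^iS_k$ with $i\leq j$, $1\leq k\leq m$. These
spaces are nonzero and nested, so $\cE_j=\cE_{j+1}$ for some $j\leq n^2-1$. Then $D$
maps the generators of $\cE_j$ into $\cE_j$, and every $\partial_{k,i}$ with
$i\geq j$ annihilates them. By the Leibniz rule, $\cE_j$ is invariant under these
operators. The first identity in \eqref{comm} and downward induction on $i$ make it
invariant under all the $\partial_{k,i}$. The second identity then makes it invariant
under each $[\,\cdot\,,S_k]$. So $\cE_j$ contains all iterated brackets of
$S_1,\dots,S_m$, and controllability gives $\cE_j=F\otimes\un$.

(ii) \emph{The linear map $J\colon\ba\mapsto(\overline u_k^{(i)}(T/4))_{k\leq m,\,i<M}$
of $\RR^{mM}$ is invertible.}
One has $\overline u_k(t)=\sin(\omega t)\,p_k(\cos\omega t)$ for polynomials $p_k$ of
degree less than $M$. At $t=T/4$ the sine equals $1$ and the cosine has a simple
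zero. If $J\ba=0$, each $p_k$ therefore vanishes to order at least $M$ at $0$, so
$p_k=0$ and $\ba=0$.

By (i), some $n^2$ of the $D^iS_k$ with $i\leq n^2-1\leq M$ have a nonzero determinant
$\Delta$ in a real basis of $\un$, and $\Delta$ is a polynomial in the $x_{\ell,h}$ with
$h<M$. By (ii), $\Delta\circ J$ is a nonzero polynomial in $\ba$. If $\ba\in\cN$, some
$N\neq0$ is orthogonal to $P^\dag(t)S_kP(t)$ for all $k$ and all $t\in[0,T]$.
Differentiating at $T/4$ by means of \eqref{chain}, one finds that
$P(T/4)NP^\dag(T/4)$ is orthogonal to all the columns of $\Delta$ evaluated at $J\ba$.
Hence $\Delta(J\ba)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tDet}]
The closed set $\cN$ is null by Lemma~\ref{lGeneric}. Suppose that arbitrary
amplitudes $\ba_0,\ba_1,\dots$ are used in the successive periods. Since $\|C\|$ is
nonincreasing, Lemma~\ref{lDecay} applies to every period with the same
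$r=\|C(0)\|$. Together with \eqref{compare}, this gives
\begin{equation}\label{master}
 \sup_{t\geq jT}\|X(t)-\overline X(t)\|\leq
 2r\exp\Big(-c\sum_{i=0}^{j-1}\lambda(\ba_i)\Big),\qquad j\in\NN .
\end{equation}
The choice $\ba_i=\ba\notin\cN$ proves (a). For (b), pick $N\neq0$ with
$\Phi(t)N\equiv0$. Since $C\mapsto Z$ is onto, there is $Y_0\in\cW\setminus\{I\}$
whose associated matrix $Z$ is $N$. By \eqref{loop}, $Y_0$ is an equilibrium, so
$\Xg=Y_0^\dag$ gives $X(t)=P(t)$ and $X(jT)=I$.
\end{proof}

\subsection{Proof of the Stochastic Result}\label{sProofSto}

\begin{proof}[Proof of Theorem~\ref{tSto}]
The random variables $\lambda(\ba_i)$ are independent, identically distributed and
bounded, and they are almost surely positive by Lemma~\ref{lGeneric}. The strong law
of large numbers, applied to the exponent in \eqref{master}, proves the first claim
with $\gamma=c\,\mathbb E\lambda(\ba_0)>0$. Squaring \eqref{master} and taking
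expectations proves the second with $q=\mathbb E\,e^{-2c\lambda(\ba_0)}<1$.
\end{proof}

\section{Concluding Remarks}\label{sConc}

Convergence and its rate, for both laws, have been read off the single inequality
\eqref{master}, which holds for every sequence of amplitudes. Controllability and the
number of harmonics enter only through Lemma~\ref{lGeneric}. The bound $n^2-1$ is not
claimed to be optimal.

The global strategies of \cite{SPR14} are recovered in the usual way. For arbitrary
$X_0$ and $\Xg$, all but finitely many phases $e^{\iota\phi}$ give a matrix
$X_1=e^{\iota\phi}\Xg$ with $X_0X_1^\dag\in\cW$ and $X_1\Xg^\dag\in\cW$. Steering
towards $X_1$ generates the gate up to a global phase. Since $\cW$ is open, it also
leads to a sample with $X(jT)\Xg^\dag\in\cW$ (almost surely, for the stochastic law).
One may then switch to the goal $\Xg$ and apply \eqref{master} from that time on.

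\appendix

\section{Non-Closedness for a Fixed Goal}

This appendix supports Remark~\ref{rWording}. The matrix units are denoted by
$e_{pq}$.

\begin{proposition}
Let $n=m=3$, $T=2\pi$, $f_1=f_2=f_3=1$, $X_0=I$ and
\[
 S_1=\iota e_{11},\quad S_2=e_{12}-e_{21},\quad S_3=e_{13}-e_{31},\quad
 \Xg=\mathrm{diag}(1,e^{\iota\delta},1).
\]
This system is controllable. For small $\delta>0$ and every $M\geq1$, the set of
$\ba\in\RR^{mM}$ for which $X(jT)\not\to\Xg$ is not closed.
\end{proposition}

\begin{proof}
The pairs $(S_1,S_2)$ and $(S_1,S_3)$ generate the copies of $\mathfrak u(2)$ on the
coordinates $\{1,2\}$ and $\{1,3\}$, and these generate $\mathfrak u(3)$. Note that
$C(0)$ and $Z(0)$ are nonzero multiples of $\iota e_{22}$. For $\theta\in[0,\pi/2]$,
let $\ba(\theta)$ be the amplitudes of $\overline u(t)=(0,\cos\theta,\sin\theta)\sin t$,
and let $G$ be the set of $\theta$ for which $C(jT)\to0$. It will be shown that
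$\pi/2\notin G$, that $0\in G$, and that $G$ is closed. By connectedness,
$[0,\pi/2]\setminus G$ is then not closed, which proves the claim because
$\ba(\cdot)$ is continuous.

(i) For $\theta=\pi/2$, the matrix $P(t)$ fixes the second basis vector. So the
$(2,2)$ entry of each $P^\dag S_kP$ is zero, and $C(0)$ is an equilibrium. Thus
$\pi/2\notin G$.

(ii) For $\theta=0$, the matrix $P(t)$ rotates the first two coordinates by
$\phi=1-\cos t$. The matrices $P^\dag S_1P=\iota ww^\dag$, where
$w=(\cos\phi,\sin\phi,0)^\top$, and $P^\dag S_2P=S_2$ span the upper left block
$\mathfrak u(2)$ as $t$ varies, while $P^\dag S_3P$ is orthogonal to that block. Hence
$C$ stays in the block and follows the closed loop of a two-level system whose
$\lambda$ is positive. Lemma~\ref{lDecay} gives $0\in G$.

(iii) Let $g_\theta$ be the rotation by $\theta$ of the last two coordinates.
Conjugation by $g_\theta$ fixes $S_1$ and rotates the pair $(S_2,S_3)$. As the gains
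are equal, it carries the closed loop of $\ba(0)$ to that of $\ba(\theta)$. So
$\theta\in G$ exactly when the solution for $\ba(0)$ issued from
$g_\theta^\dag C(0)g_\theta$ tends to $0$. It thus suffices to prove that, for fixed
amplitudes, $\lim_jZ(jT)$ exists and is continuous in $Z(0)$ near $0$.

Use $Z$ as a coordinate near $0$, and let $\Pi$ be the smooth map $Z(0)\mapsto Z(T)$.
Let $H$ be the span of all the $P^\dag(t)S_kP(t)$. By \eqref{loop}, $\Pi$ fixes the
points of $H^\perp$. The linearized closed loop at $0$ is
$\dot Z=-\frac18\Phi^*\Phi Z$. Along it, $\|Z(T)\|<\|Z(0)\|$ unless $\Phi Z\equiv0$,
in which case $Z$ is a constant in $H^\perp$. Hence the restriction of $d\Pi$ to $H$
has norm less than $1$ at $0$, and so at most some $\rho<1$ on a ball centered at $0$.
For $Z=\xi+\eta$ in this ball, with $\xi\in H$ and $\eta\in H^\perp$, the mean value
inequality gives
\[
 \|\Pi(Z)-\eta\|=\|\Pi(\xi+\eta)-\Pi(\eta)\|\leq\rho\|\xi\| .
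\]
By \eqref{diss}, an orbit $Z_j=\xi_j+\eta_j$ of $\Pi$ that starts close enough to $0$
remains in the ball. It therefore satisfies $\|\xi_{j+1}\|\leq\rho\|\xi_j\|$ and
$\|Z_{j+1}-Z_j\|\leq2\|\xi_j\|\leq2\rho^j\|Z_0\|$. So the iterates of $\Pi$ converge
uniformly near $0$, and their limit is continuous.
\end{proof}

\end{document}
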